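# Minimax adaptation of tempered posteriors for overparameterized Gaussian networks with vague biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tempered posteriors in random design regression for fully connected ReLU networks with independent centred Gaussian parameters and no hyperprior. The width $N$ lies between the sample size $n$ and any fixed power of $n$, the depth is at most polylogarithmic, and the biases have standard deviation $N^t$ with $t>1$. The weights may be standard normal, with depth tending to infinity arbitrarily slowly. Beyond the first layer they may instead have variance $2\kappa/N$ for a fixed $\kappa>1$, with depth growing faster than $\log n$.

We prove contraction in truncated $L^2$ loss at the minimax rate, with no logarithmic factor, simultaneously over Hölder balls, compositional classes and anisotropic Besov balls above the continuity threshold. The posterior also adapts to the dimension of the design. Two lower bounds in dimension one show that the thresholds matter. For $\kappa\le1$ the rate is polynomially suboptimal. For standard normal weights and $0\le t<1$ the posterior is inconsistent at large polynomial widths.

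**Keywords:** adaptation, Bayesian neural networks, Gaussian weights, overparameterization, posterior contraction.

## 1. Introduction

A nonparametric procedure is *adaptive* if it attains the best rate over many function classes without being told which one contains the truth. For neural networks, the size that balances bias and variance depends on the unknown class, whereas the networks in use are simply taken very large. In Bayesian deep learning they are also usually given independent Gaussian weights. This paper asks whether such a prior can adapt.

Known adaptive network priors depart from this default in one of two ways. The first is to randomise the architecture. Polson and Ročková [21] use spike-and-slab weights. Kong and Kim [15] allow Gaussian weights and treat the ordinary posterior, but need a hyperprior on the width in order to adapt. Nguyen, Westerhout and Arbel [18] use shallow networks of random width for smoothness at most one. All these rates carry logarithmic factors.

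The second way is to keep a large deterministic architecture and use heavy tails, following Agapiou and Castillo [1]. Castillo and Egels [7] show that tempered posteriors for deep networks with polynomially tailed weights adapt, up to logarithms, to compositions, to anisotropic Besov smoothness and to the dimension of the design. Agapiou, Castillo and Egels [2] obtain adaptation to smoothness $\beta\le2$, up to a factor $\sqrt{\log n}$, for shallow networks of width $n$ with $p$-exponential weights and $p=2/\log n$.

A motivation of [2] is that the output of a Gaussian network of depth $L$ has tails of index about $2/L$ [26]. This suggests that Gaussian networks of width $n$ and logarithmic depth might adapt. The authors note that they know of no contraction result for overparameterized deep Gaussian priors, and leave that case open [2, Section 5]. There is also a reason for doubt. Wide Gaussian networks approach Gaussian processes [16], and Gaussian process priors are suboptimal on compositional classes [10].

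We show that overparameterized Gaussian networks do adapt when their biases are vague enough and their weight variance is large enough. Throughout, the width $N\ge n$ is polynomial in $n$, the depth is at most polylogarithmic, and the biases have standard deviation $N^t$. Our contributions are as follows.

1. For $t>1$, the tempered posterior adapts in all three settings of [7], with no logarithmic loss. This holds for standard normal weights at any diverging depth. It also holds for variance $2\kappa/N$, $\kappa>1$, at any depth $L\gg\log n$ (Theorem 1).
2. The same is true when all weights and biases are i.i.d. $\mathcal N(0,1)$, the depth diverges, and the covariates are multiplied by $N^{-t}$ with $t>1$ (Corollary 1).
3. Under the conditions of item 1, the prior cost of imitating a small network of fixed depth depends on $N$ only through $\log N$ (Theorem 2).
4. In dimension one and for $t>1$, adaptation fails at and below the variance $2/N$ of He et al. [14] (Theorem 3). For standard normal weights and $0\le t<1$, the posterior is inconsistent at large polynomial widths (Theorem 4).

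The mechanism is the following. With vague biases, every neuron of a typical draw is either off or linear on the whole input domain. The output of all these neurons then lies in a space whose dimension depends only on the number of nonlinear neurons. Cancelling it is a low-dimensional constraint, however wide the network is.

Several ingredients have precedents. Nagayasu and Watanabe [17] make redundant neurons inactive or linear in order to bound the free energy of a fixed architecture. Hanin and Rolnick [13] bound the number of kinks through the density of the biases. Parhi et al. [19] study shallow networks with a Poisson number of kinks. The representation of ReLU gates by independent coins is used by Hanin and Nica [12]. For Bayesian inference in the different regime of depth proportional to width, see Hanin and Jiang [11].

*Frequentist analysis of posterior distributions.* We observe i.i.d. pairs
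$$Y_i=f_0(X_i)+\xi_i,\qquad 1\le i\le n,$$
where $X_i\sim P_X$ on $[0,1]^d$ and, independently, $\xi_i\sim\mathcal N(0,1)$. The dimension $d$ is fixed. For $\rho\in(0,1]$, the $\rho$-posterior of a prior $\Pi$ is
$$d\Pi_\rho(f\mid X,Y)\ \propto\ \exp\Big\{-\frac\rho2\sum_{i=1}^n(Y_i-f(X_i))^2\Big\}\,d\Pi(f).$$
As for the networks in [2], our upper bounds concern $\rho<1$. The lower bounds also cover $\rho=1$.

*Contraction rates.* We use the truncated loss
$$\|f-f_0\|_*^2=\int\big((f-f_0)^2\wedge1\big)\,dP_X .$$
If $\|f_0\|_\infty\le F$ with $F\ge1$, and $T_Ff=(-F)\vee(f\wedge F)$, then $\|T_Ff-f_0\|_{L^2(P_X)}\le2F\|f-f_0\|_*$. Our upper bounds therefore give $L^2(P_X)$ contraction of the clipped posterior used in [2].

*Outline.* Section 2 states the results and Section 3 discusses them. The upper bounds are proved in Section 4. The supplement contains the remaining proofs and the technical lemmas. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

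## 2. Overparameterized Gaussian network priors

### 2.1 Definition of the prior

A network of depth $L$ and width $N$ is a function $f$ given by
$$H_0(x)=x,\qquad U_l=W_lH_{l-1}+b_l,\qquad H_l=(U_l)_+\in\mathbb R^N\quad(1\le l\le L),\qquad f=U_{L+1}\in\mathbb R .$$
We write $\mathcal F(D,r,B)$ for the networks of depth $D$ and width at most $r$ whose parameters are bounded by $B$ in absolute value.

Under the prior $\Pi$ all parameters are independent, with entries distributed as
$$W_1:\ \mathcal N(0,1),\qquad W_2,\dots,W_{L+1}:\ \mathcal N(0,v),\qquad b_1,\dots,b_{L+1}:\ \mathcal N(0,\tau^2).$$
The quantities $N,L,v,\tau$ are deterministic. For fixed $A\ge1$ and $t\ge0$, we always assume
$$n\le N\le n^A,\qquad L\le(\log n)^A,\qquad \tau=N^t. \tag{1}$$
Set $\kappa=Nv/2$, so that the scaling of [14] is $\kappa=1$. The upper bounds require
$$t>1,\qquad v\le1,\qquad \frac{L\log\kappa}{\log n}\to\infty. \tag{2}$$
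For $v=1$, the last condition says that $L\to\infty$. For fixed $\kappa>1$, it says that $L/\log n\to\infty$, which includes the depth $\log^{1+\delta}n$ used in [7].

*Regularity assumptions on $f_0$, targeted rate.* Let $\psi$ be the cardinal B-spline of a fixed degree $m\ge1$, supported on $[0,m+1]$. For $j\in\mathbb N_0^d$ and $a\in\mathbb Z^d$, put $|j|=\sum_ij_i$ and $\psi_{j,a}(x)=\prod_i\psi(2^{j_i}x_i-a_i)$. Sums over $a$ are restricted to the $O(2^{|j|})$ functions that do not vanish identically on the cube. We consider three settings, each with an exponent $s>0$.

**(i) Besov-type balls.** For $0<p\le\infty$ and $s>1/p$, let $\mathcal B(s,p,K)$ consist of the functions
$$f_0=\sum_{k\ge0}\sum_a\alpha_{k,a}\psi_{j(k),a},\qquad \|(\alpha_{k,a})_a\|_{\ell^p}\le K2^{-k(s-1/p)}, \tag{3}$$
where the $j(k)$ are any vectors with $|j(k)|=k$.

For $m$ and $K$ large enough, this class contains any given ball of $B^\beta_{p,q}([0,1]^d)$, with $s=\beta/d$ and only levels of the form $j=(k',\dots,k')$ [9]. In particular it contains any $\beta$-Hölder ball, with $p=\infty$. It also contains any ball of the anisotropic space $B_{p,q}^{(\beta_1,\dots,\beta_d)}$, with $s=(\sum_i1/\beta_i)^{-1}$ [25, Lemma 2].

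**(ii) Compositions.** Here $f_0=g_q\circ\dots\circ g_0$, where $d_0=d$, $g_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}}$ for $i<q$, and $g_q$ is real valued. Each coordinate of $g_i$ depends on at most $d_i^*$ variables and has $\beta_i$-Hölder norm at most $K$. We set
$$s=\min_i\ \frac{\beta_i}{d_i^*}\prod_{l>i}(\beta_l\wedge1).$$

**(iii) Low-dimensional design.** Here $f_0$ has $\beta$-Hölder norm at most $K$, the support of $P_X$ has upper Minkowski dimension less than $d^*$, and $s=\beta/d^*$.

The targeted rate is
$$\varepsilon_n=n^{-s/(2s+1)}.$$
For uniform design, this is the minimax rate over Hölder and Besov balls [25]. It is also the minimax rate in (ii) when $d_i^*\le\min(d_0,\dots,d_{i-1})$ for all $i\ge1$ [22, Theorem 3].

### 2.2 Contraction results

**Theorem 1 (Upper bound).** *Assume (1) and (2), let $\rho\in(0,1)$, and let $P_X$ be any design law. In each of the settings (i)–(iii) there is a constant $M$ such that, uniformly over $f_0$ in the class,*
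$$E_{f_0}\Pi_\rho\big[\|f-f_0\|_*>M\varepsilon_n\mid X,Y\big]\to0 .$$

The prior depends on none of the parameters of the class, and there is no upper limit on the smoothness. The number of weights is of order $N^2L$, which may be an arbitrarily large power of $n$. For comparison, the rate obtained in [7] for compositions is $(\log^\gamma n/n)^{s/(2s+1)}$ with $\gamma>3$.

**Corollary 1.** *Let $F$ be a network all of whose weights and biases are i.i.d. $\mathcal N(0,1)$, with $N,L$ as in (1) and $L\to\infty$. For fixed $t>1$, take as prior the law of $x\mapsto F(N^{-t}x)$. Then the conclusion of Theorem 1 holds.*

Both statements rest on the following bound, which applies to any target that small networks of bounded depth approximate well.

**Theorem 2 (Prior mass).** *Assume (1) and (2), and fix $D\ge1$ and $B>0$. There is a constant $C$ such that, for $n$ large enough, all $1\le r\le\sqrt N$ and all $g\in\mathcal F(D,r,N^B)$,*
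$$\Pi\big[\|f-g\|_\infty\le1/N\big]\ \ge\ \exp\{-Cr(r+L)\log N\}.$$

For $r\ge L$, the exponent is of the order of the number of parameters of $g$ times $\log N$. The proofs are in Section 4.

**Remark 1.** The $\rho$-posterior is the ordinary posterior computed with the conservative noise variance $1/\rho$. There is also a consequence for the correctly specified posterior. By Jensen's inequality, as in [3],
$$\mathrm{KL}\Big(P_{f_0}^n,\int P_f^n\,d\Pi(f)\Big)\le \frac{n\varepsilon^2}2-\log\Pi[\|f-f_0\|_\infty\le\varepsilon].$$
By (9) below, the left side is therefore $O(n\varepsilon_n^2)$. By the chain rule, the ordinary posterior predictive densities have Kullback–Leibler risk $O(\varepsilon_n^2)$ on average over the sample sizes $0,\dots,n-1$.

### 2.3 Lower bounds

In this subsection $d=1$ and $P_X$ is uniform.

**Theorem 3 (Small weight variance).** *Assume (1), $t>1$ and $v\le2/N$. Let $\beta,K>0$ and*
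$$\delta_n=\big(1\wedge\sqrt N/n\big)^{\beta/(\beta+1)}\ \ge\ n^{-\beta/(2\beta+2)} .$$
*There are $c>0$ and functions $f_{0,n}$ of $\beta$-Hölder norm at most $K$ such that, for every $\rho\in(0,1]$,*
$$E_{f_{0,n}}\Pi_\rho\big[\|f-f_{0,n}\|_*\le c\delta_n\mid X,Y\big]\to0 .$$

Take $t>1$, $L\gg\log n$ and $v=2\kappa/N$ with $\kappa$ fixed. Theorems 1 and 3 then give a transition exactly at $\kappa=1$. Above it, the tempered posterior is minimax on every Hölder ball. At or below it, the posterior is polynomially suboptimal on every Hölder ball.

**Theorem 4 (Small bias variance).** *Assume (1), $v=1$, $L\to\infty$ and $0\le t<1$. Suppose that $N^{1-t}\ge n^{1+\delta}$ for some $\delta>0$. Then, for $f_0=0$ and every $\rho\in(0,1]$,*
$$E_{f_0}\Pi_\rho\big[\|f-f_0\|_*\le1/4\mid X,Y\big]\to0 .$$

Thus no exponent $0\le t<1$ covers all polynomial widths. The case $t=0$ is the unscaled i.i.d. $\mathcal N(0,1)$ prior, so the rescaling in Corollary 1 cannot be dropped. Both theorems are proved in Appendix A.

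## 3. Discussion

The question left open in [2] has a positive answer for the priors satisfying (1) and (2), but the explanation is not the tail index $2/L$. That index does not depend on the variances, and Theorems 1 and 3 show opposite behaviour at the same depth. In our proof, depth supplies enough nonlinear layers to approximate the truth, and a gain $\kappa^{L/2}$ that lets a few neurons affect the output. The bias variance makes nonlinear neurons rare, and so takes over the role of a hyperprior on the width.

There is no conflict with the Gaussian process limit, which is taken at fixed $\tau$. Here $\tau$ grows faster than $N$. A typical draw is affine, and nonlinearity comes from rare events that a central limit theorem does not describe.

We do not prove contraction for $\rho=1$, and we make no claim about the cost of sampling the posterior. The case $t=1$ is not treated, nor is the combination $\kappa\le1$, $t\le1$.

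## 4. Proofs of the upper bounds

### 4.1 Proof of Theorem 2

*Normalisation.* Pad $g$ with zero neurons so that its width is exactly $r$. Let $(V_l,c_l)$ be its parameters and $\lambda=N^{-B-2}$. By homogeneity of the ReLU, $g$ is unchanged if we replace $(V_l,c_l)$ by $(\lambda V_l,\lambda^lc_l)$ for $l\le D$, and $V_{D+1}$ by $\lambda^{-D}V_{D+1}$. We may thus assume that its hidden parameters are bounded by $N^{-2}$ and its output parameters by $N^{B'}$, where $B'=(B+2)(D+1)$. Let $z_1^*,\dots,z_D^*$ be its hidden layers.

By (2), $L>D$ and $1<\kappa\le N$ for large $n$. In the large network, call the first $r$ neurons of each of the layers $1,\dots,D$ *working*, and all other hidden neurons *idle*. The parameters of a neuron are its bias and its incoming weights. Let $z_l(x)\in\mathbb R^r$ be the output of the working neurons of layer $l$, and put
$$\zeta_l(x)=\big(1,x,z_1(x),\dots,z_{(l-1)\wedge D}(x)\big).$$
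This vector has dimension $\nu_l\le C_1r$, where $C_1=1+d+D$. We index its first coordinate by $0$ and write $e_0$ for the corresponding basis vector.

*Coefficient vectors.* To neuron $i$ of layer $l\le L+1$ we attach a vector $\theta_{l,i}\in\mathbb R^{\nu_l}$. Set $\theta_{1,i}=(b_{1,i},W_{1,i\cdot})$ and
$$\theta_{l+1,i}=\Big(b_{l+1,i}\,e_0+\sum_{j\text{ idle}}W_{l+1,ij}\mathbf 1\{\theta^0_{l,j}>0\}\,\theta_{l,j}\ ,\ \ (W_{l+1,ij})_{j\text{ working}}\Big), \tag{4}$$
where $j$ runs over layer $l$. The vector $\theta_{l,i}$ depends only on the parameters of the neuron itself and on those of earlier idle neurons.

Given the earlier layers, the vectors of layer $l$ are i.i.d. $\mathcal N(0,\Sigma_l)$. Here $\Sigma_1=\mathrm{diag}(\tau^2,I_d)$ and
$$\Sigma_{l+1}=\Big(\tau^2e_0e_0^\top+v\sum_{j\text{ idle}}\mathbf 1\{\theta^0_{l,j}>0\}\,\theta_{l,j}\theta_{l,j}^\top\Big)\oplus vI_r , \tag{5}$$
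where the last block is present only for $l\le D$.

*The idle neurons.* Let $\Delta_l$ be the diagonal matrix whose entries are

- $\tau^2(1+\kappa+\dots+\kappa^{l-1})$ for the constant coordinate,
- $\kappa^{l-1}$ for the coordinates of $x$,
- $v\kappa^{l-1-k}$ for the coordinates of $z_k$.

We claim that, with probability tending to one,
$$\tfrac12\Delta_l\preceq\Sigma_l\preceq2\Delta_l\qquad\text{for all }l\le L+1, \tag{6}$$
$$|\theta^0_{l,i}|>C_1\max_{k\ne0}|\theta^k_{l,i}|\qquad\text{for every idle neuron }(l,i). \tag{7}$$

Multiply each $\theta_{l,j}$ by an independent random sign. This preserves its conditional law and the matrix $\theta_{l,j}\theta_{l,j}^\top$, and it turns the indicator in (5) into an independent fair coin. The sum in (5) therefore has the conditional law of $\Sigma_l^{1/2}G^\top G\,\Sigma_l^{1/2}$. Here $G$ is a standard Gaussian matrix with $\nu_l$ columns and $N'$ rows, and $N'$ is binomial with $N-r$ or $N$ trials and parameter $1/2$.

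By Hoeffding's inequality, $|N'-N/2|\le N^{2/3}$ outside probability $2e^{-cN^{1/3}}$. The singular values of $G$ lie within $\sqrt{\nu_l}+u$ of $\sqrt{N'}$ outside probability $2e^{-u^2/2}$ [8, Theorem II.13]. Take $u=N^{1/4}$ and recall that $\nu_l\le C_1\sqrt N$. Then all eigenvalues of $vG^\top G$ equal $\kappa(1+O(N^{-1/4}))$. Since $LN^{-1/4}\to0$, induction on $l$ and a union bound give (6).

Suppose (6) holds at layer $l$. Then $\theta^0_{l,i}$ has conditional variance at least $\tau^2\kappa^{l-1}/2$, and the other coordinates have conditional variance at most $2\kappa^{l-1}$. Comparing both sides of (7) with $C_1\kappa^{(l-1)/2}\log N$ shows that (7) fails for a given neuron with conditional probability at most
$$C\tau^{-1}\log N+2\nu_le^{-(\log N)^2/4}.$$
There are at most $NL$ idle neurons, and $\tau=N^t$ with $t>1$. This proves the claim.

*The working neurons.* Condition on the parameters of all idle neurons, and assume (6) and (7). The vectors $\theta$ of the working neurons and of the output neuron are then independent, with laws $\mathcal N(0,\Sigma_l)$. Their targets are
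$$\theta^*_{l,i}=(c_{l,i},0,\dots,0,V_{l,i\cdot})\quad(l\le D),\qquad \theta^*_{L+1}=(c_{D+1},0,\dots,0,V_{D+1}).$$
Let $\eta=N^{-B'-2}$. For $\theta\sim\mathcal N(0,\Sigma)$ in $\mathbb R^\nu$, bounding the density from below gives
$$P\big[|\theta-\theta^*|_\infty\le\eta\big]\ge\Big(\frac{2\eta}{\sqrt{2\pi\lambda_{\max}(\Sigma)}}\Big)^{\nu}\exp\Big\{-\frac{\nu(|\theta^*|_\infty+\eta)^2}{2\lambda_{\min}(\Sigma)}\Big\}. \tag{8}$$

For a working neuron, (6) gives $\lambda_{\min}\ge v/2\ge1/N$ and $\lambda_{\max}\le N^C$, while $|\theta^*|_\infty\le N^{-2}$. So (8) is at least $e^{-Cr\log N}$.

For the output neuron, $\lambda_{\min}\ge v\kappa^{L-D}/2\ge\kappa^LN^{-D-1}$, which by (2) exceeds $N^{2B'+1}$ for large $n$. Also $\lambda_{\max}\le N^{CL}$. So (8) is at least $e^{-CrL\log N}$.

Hence, with prior probability at least $\exp\{-Cr(r+L)\log N\}$, property (7) holds and these $rD+1$ vectors are all within $\eta$ of their targets. We now work on this event.

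*Conclusion.* We show by induction on $l$ that, for all $i$ and all $x$ in the cube,
$$U_{l,i}(x)=\langle\theta_{l,i},\zeta_l(x)\rangle,\qquad|\zeta_l(x)|_1\le1+d+(l-1)\wedge D\le C_1 .$$
This is clear for $l=1$. If it holds at layer $l$, then by (7) each idle $U_{l,j}(x)$ has the sign of $\theta^0_{l,j}$. Thus $H_{l,j}=\mathbf 1\{\theta^0_{l,j}>0\}\langle\theta_{l,j},\zeta_l\rangle$, and (4) gives the identity at layer $l+1$. A working neuron satisfies $|U_{l,i}|\le2C_1N^{-2}$. So $|z_l|_1\le1$, which completes the induction.

With $z_0=z_0^*=x$, it follows that for $1\le l\le D$,
$$|z_l-z_l^*|_\infty\le C_1\eta+rN^{-2}|z_{l-1}-z_{l-1}^*|_\infty .$$
Therefore $|z_D-z_D^*|_\infty\le2C_1\eta$, and
$$\|f-g\|_\infty\le C_1\eta+2C_1rN^{B'}\eta\le1/N$$
for large $n$. ∎

### 4.2 Proof of Theorem 1 and Corollary 1

*Setting (iii) reduces to (i).* Choose $d'<d^*$ larger than the dimension of the support of $P_X$. In the isotropic expansion of $f_0$, delete the B-splines that vanish on this support. This changes neither the law of the data nor the loss.

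At level $j=(k',\dots,k')$, at most $C2^{k'd'}$ coefficients remain, each bounded by $C2^{-k'\beta}$. Their $\ell^p$ norm is thus at most $C2^{-k'(\beta-d'/p)}$. Since $\beta-d's>0$, we have $\beta-d'/p\ge d(s-1/p)$ when $1/p$ is slightly smaller than $s$. The new function therefore lies in some $\mathcal B(s,p,K')$.

*Approximation.* Let $S=n^{1/(2s+1)}$, so that $S=n\varepsilon_n^2$ and $S^{-s}=\varepsilon_n$. In setting (i), Lemma 3 gives a constant $D$ and a network
$$g\in\mathcal F(D,r,S^C),\qquad r\le C\sqrt{S/\log S},\qquad\|g-f_0\|_\infty\le C\varepsilon_n .$$

In setting (ii), apply Lemma 3 to each coordinate of $g_i$, as a function of $d_i^*$ variables. The error is $O(S^{-\beta_i/d_i^*})$. Clip the inner approximants to $[0,1]$ and compose them. The map $g_q\circ\dots\circ g_{i+1}$ is Hölder with exponent $\prod_{l>i}(\beta_l\wedge1)$. Replacing the $g_i$ one at a time, starting from $g_0$, shows that the composed network has the same three properties.

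*Contraction.* By (1), $\log N\le C\log S$. Hence $r^2\log N\le CS$ and $rL\log N=o(S)$. Also $r\le\sqrt N$ for large $n$. Theorem 2 yields
$$\Pi\big[\|f-f_0\|_\infty\le C\varepsilon_n\big]\ge e^{-Cn\varepsilon_n^2}. \tag{9}$$
Apply Lemma 1 with $\varepsilon=C\varepsilon_n$ and $\mathcal S=\{\|f-f_0\|_*>M\varepsilon_n\}$. For $M$ large, its bound tends to zero. This proves Theorem 1.

For Corollary 1, let $\tau=N^t$. By homogeneity, $x\mapsto\tau F(x/\tau)$ has law $\Pi$ with $v=1$. Theorem 2, applied to $\tau g\in\mathcal F(D,r,N^{C+t})$, shows that the law of $F(\cdot/\tau)$ also satisfies (9). ∎

# Supplementary material

Appendix A proves the lower bounds by comparing prior masses, as in [6]. Appendix B contains the technical lemmas. We use Šidák's inequality: for a centred Gaussian vector $G$, $P[\max_i|G_i|\le a]\ge\prod_iP[|G_i|\le a]$.

## A. Remaining proofs

### A.1 Proof of Theorem 3

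Let $1/h=\lceil4\delta_n^{-1/\beta}\rceil$, $a=c_0\delta_n$ and $f_0(x)=a\sin(\pi x/h)$. For $c_0\in(0,1]$ small enough, $f_0$ has $\beta$-Hölder norm at most $K$. Write
$$\nabla_hf(x)=f(x+h)-2f(x)+f(x-h),$$
so that $\nabla_hf_0=-4f_0$. Let $\mathcal S=\{f:\|f-f_0\|_*\le a/20\}$.

*Prior mass of $\mathcal S$.* For $f\in\mathcal S$, the set $\{|f-f_0|>a/4\}$ has measure at most $1/25$. So $|\nabla_h(f-f_0)|\le a$ on $[h,1-h]$, except on a set of measure at most $3/25$. On the other hand, $|\nabla_hf_0|\ge2a$ on a subset of $[h,1-h]$ of measure $\frac23(1-2h)\ge\frac13$. Thus $|\nabla_hf|\ge a$ on a set of measure at least $1/5$. By Fubini's theorem,
$$\Pi[\mathcal S]\le5\sup_{x\in[h,1-h]}\Pi\big[|\nabla_hf(x)|\ge a\big].$$

We apply Lemma 2 with $u=5na^2$. Since $N\ge n$, we have
$$n^{1/(\beta+1)}\le n\delta_n^2\le Nn^{-\beta/(\beta+1)},$$
so $1\le u\le N/L$ for large $n$. Moreover,
$$hu/\sqrt N\le5c_0a\,n\delta_n^{1+1/\beta}/\sqrt N\le5c_0a .$$
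For $c_0$ small, Lemma 2 therefore gives $\Pi[\mathcal S]\le CL^2e^{-5na^2}$.

*Prior mass near zero.* By (10) below and $v\le2/N$, we have $E(U_{l,i}(1)-U_{l,i}(0))^2\le1$ for all $l,i$. This difference does not involve $b_{l,i}$, whose density is at most $1/\tau$. The probability that some hidden neuron has different signs at $0$ and $1$ is therefore at most $NL/\tau\to0$. If no neuron does, induction on the layers shows that $H_L$ is affine on $[0,1]$.

By symmetry, $EU_{l+1,i}(x)^2\le EU_{l,i}(x)^2+\tau^2$. So with probability at least $1/2$ over the hidden layers, $f$ is affine and $(f(0),f(1))$ is conditionally a centred Gaussian vector with variances at most $n^C$. Šidák's inequality gives
$$\Pi[\|f-f_0\|_\infty\le2a]\ge\Pi[\|f\|_\infty\le a]\ge n^{-C}.$$

Lemma 1 with $\varepsilon=2a$ now bounds $E_{f_0}\Pi_\rho[\mathcal S\mid X,Y]$ by $(na^2)^{-1}+n^Ce^{-na^2}$, which tends to zero. ∎

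### A.2 Proof of Theorem 4

Let $\mathcal S=\{\|f\|_*\le1/4\}$ and $J=\lfloor c_1N/\tau\rfloor$, where $c_1>0$ is small. We first show that $\Pi[\mathcal S]\le CLe^{-J}$.

For $y\in[0,1]$, put $x_j=(j-1+y)/J$, $1\le j\le J$. If $f\in\mathcal S$, the set $\{|f|>1\}$ has measure at most $1/16$. So the event
$$\mathcal S_y=\big\{\#\{j:|f(x_j)|>1\}\le J/8\big\}$$
holds for a set of $y$ of measure at least $1/2$. Hence $\Pi[\mathcal S]\le2\sup_y\Pi[\mathcal S_y]$. Fix $y$, and let $K_l$ be the Gram matrix of $H_l(x_1),\dots,H_l(x_J)$.

*First layer.* Call $j\ge2$ *good* if some first-layer neuron has weight $w\in[1,2]$ and kink $-b/w\in[x_{j-1},x_{j-1}+1/(2J)]$. For a given neuron these events are disjoint in $j$, and each has probability at least $c/(J\tau)$. A given set of at least $J/4$ indices therefore contains no good one with probability at most $e^{-cN/(4\tau)}$. For $c_1$ small, a union bound over such sets shows that at least $J/2$ indices are good, outside probability $e^{-J}$.

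If $j$ is good, the corresponding neuron vanishes at $x_1,\dots,x_{j-1}$ and is at least $1/(2J)$ at $x_j$. Thus $\alpha^\top K_1\alpha\ge(2J)^{-2}$ whenever $\alpha_j=1$ and $\alpha_k=0$ for $k>j$.

*Later layers.* Given the first $l$ layers, the vectors $\mathbf u_i=(U_{l+1,i}(x_j))_{j\le J}$ are i.i.d. centred Gaussian with covariance at least $K_l$. Since $\mathbf u=\mathbf u_+-(-\mathbf u)_+$, symmetry gives, for every $\alpha$,
$$P\Big[|\langle\alpha,(\mathbf u_i)_+\rangle|\ge\tfrac12(\alpha^\top K_l\alpha)^{1/2}\Big]\ge\tfrac12P\big[|\mathcal N(0,1)|\ge1\big]>0.15 .$$
Unions of two half-spaces in $\mathbb R^J$ form a class of VC dimension $O(J)$, and $J\le c_1N$. By the Vapnik–Chervonenkis inequality, outside probability $e^{-cN}$, the above event occurs for at least $N/10$ neurons, simultaneously for all $\alpha$. In that case $K_{l+1}\succeq(N/40)K_l$.

*Output.* On these events, and given the hidden layers, $(f(x_j))_j$ is Gaussian with covariance at least $(N/40)^{L-1}K_1$. For good $j$, the variance of $f(x_j)$ given $f(x_1),\dots,f(x_{j-1})$ is therefore at least
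$$(N/40)^{L-1}(2J)^{-2}\ge N^2$$
for large $n$. So $|f(x_j)|\le1$ has conditional probability at most $1/N$. The event $\mathcal S_y$ requires this for at least $J/4$ good indices, which has probability at most $2^JN^{-J/4}$. This proves $\Pi[\mathcal S]\le CLe^{-J}$.

*Denominator.* Under the prior, $Ef(x)^2\le N^{CL}$ for all $x$. Markov's inequality over the hidden layers and Šidák's inequality over the output layer give, for every design,
$$\Pi\big[\max_i|f(X_i)|\le1\big]\ge e^{-CnL\log N}.$$
On this set, the log-likelihood ratio against $f_0=0$ is at least $-\sum_i|\xi_i|-n/2$. This exceeds $-2n$ with probability tending to one. The $\rho$-th power of the likelihood ratio has expectation at most one, so
$$E_{f_0}\Pi_\rho[\mathcal S\mid X,Y]\le o(1)+e^{CnL\log N}\,\Pi[\mathcal S].$$
This tends to zero because $J\ge cn^{1+\delta}$. ∎

## B. Technical lemmas

### B.1 Contraction of $\rho$-posteriors

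The following is a form of the standard argument for fractional posteriors [4].

**Lemma 1.** *Let $\rho\in(0,1]$ and $c_\rho=1-e^{-\rho(1-\rho)/2}$. For any prior $\Pi$, any measurable set $\mathcal S$ and any $\varepsilon>0$,*
$$E_{f_0}\Pi_\rho[\mathcal S\mid X,Y]\le\frac4{n\varepsilon^2}+\frac{e^{n\varepsilon^2}}{\Pi[\|f-f_0\|_\infty\le\varepsilon]}\int_{\mathcal S}e^{-c_\rho n\|f-f_0\|_*^2}\,d\Pi(f).$$

*Proof.* Let $R(f)$ be the likelihood ratio of $f$ against $f_0$. Then
$$E_{f_0}R(f)^\rho=\Big(\int e^{-\rho(1-\rho)(f-f_0)^2/2}\,dP_X\Big)^n\le e^{-c_\rho n\|f-f_0\|_*^2}.$$
Let $\bar\Pi$ be the prior conditioned on $\|f-f_0\|_\infty\le\varepsilon$, and let $\bar g=\int(f-f_0)\,d\bar\Pi$. By Jensen's inequality,
$$\log\int R^\rho\,d\bar\Pi\ge\rho\Big(\sum_i\xi_i\bar g(X_i)-\frac{n\varepsilon^2}2\Big).$$
By Chebyshev's inequality, this is at least $-n\varepsilon^2$ outside probability $4/(n\varepsilon^2)$. Fubini's theorem concludes the proof. ∎

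### B.2 Second differences at small weight variance

**Lemma 2.** *Let $d=1$, $v\le2/N$, $\tau\ge NL$, $h>0$ and $x\pm h\in[0,1]$. There is a universal constant $C$ such that, for $1\le u\le N/L$,*
$$\Pi\big[|\nabla_hf(x)|\ge Chu/\sqrt N\big]\le CL^2e^{-u}.$$

*Proof. Products.* Let $Z_1,\dots,Z_L$ be adapted to the layers. Suppose that, given the past, $Z_l$ is an average of $N$ i.i.d. nonnegative variables of mean at most one, each bounded by twice the square of a standard normal. For $0<k\le N/8$, expanding the moment generating function gives
$$E[Z_l^k\mid\text{past}]\le E[e^{k(Z_l-1)}\mid\text{past}]\le e^{Ck^2/N}.$$
Take $k=N/(8L)$ and apply Markov's inequality. For a universal $C_0\ge1$, all products of consecutive $Z_l$ are then at most $C_0$, outside probability $L^2e^{-N/L}$.

*First differences.* For real $y,y'$ we have $(y_+-y'_+)^2+((-y)_+-(-y')_+)^2\le(y-y')^2$. So for a centred Gaussian pair $(U,U')$,
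$$E(U_+-U'_+)^2\le\tfrac12E(U-U')^2 . \tag{10}$$
Let $\sigma_{l,\pm}^2$ be the variance of $U_{l,i}(x\pm h)-U_{l,i}(x)$ given the earlier layers. Then $\sigma_{1,\pm}=h$ and
$$\sigma_{l+1,\pm}^2=v\,|H_l(x\pm h)-H_l(x)|_2^2= Z_l^\pm\sigma_{l,\pm}^2 .$$
By (10) and the Lipschitz property of the ReLU, the $Z_l^\pm$ are of the above form. Hence all $\sigma_{l,\pm}^2$ are at most $C_0h^2$, outside probability $2L^2e^{-u}$.

*Second differences.* Put
$$\alpha_{l,i}=|U_{l,i}(x+h)-U_{l,i}(x)|+|U_{l,i}(x-h)-U_{l,i}(x)| .$$
We always have $|\nabla_hH_{l,i}(x)|\le\alpha_{l,i}$. If $|U_{l,i}(x)|>\alpha_{l,i}$, the neuron has the same sign at the three points, and
$$\nabla_hH_{l,i}(x)=\mathbf 1\{U_{l,i}(x)>0\}\,\langle W_{l,i\cdot},\nabla_hH_{l-1}(x)\rangle .$$
It follows that
$$|\nabla_hH_l(x)|_2^2\le Z_l'\,|\nabla_hH_{l-1}(x)|_2^2+R_l,\qquad R_l=\sum_i\alpha_{l,i}^2\mathbf 1\{|U_{l,i}(x)|\le\alpha_{l,i}\}.$$
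By symmetry, the $Z_l'$ are again of the above form. Since $\nabla_hH_0=0$, we get $|\nabla_hH_L(x)|_2^2\le C_0\sum_lR_l$ outside probability $L^2e^{-u}$.

The variable $\alpha_{l,i}$ does not involve $b_{l,i}$. Given the earlier layers and $W_l$, the indicator in $R_l$ therefore has mean at most $\alpha_{l,i}/\tau$. On the event $\mathcal E_l=\{\sigma_{l,+}^2\vee\sigma_{l,-}^2\le C_0h^2\}$, and for a small universal $c$, this gives
$$E\big[e^{cR_l/h^2}\mid\text{past}\big]\le\Big(1+\tau^{-1}E\big[\alpha_{l,1}e^{c\alpha_{l,1}^2/h^2}\mid\text{past}\big]\Big)^N\le e^{CN/\tau}.$$
Since $\tau\ge NL$, we obtain $\sum_lR_l\mathbf 1_{\mathcal E_l}\le h^2u/c$ outside probability $Ce^{-u}$.

Altogether, $|\nabla_hH_L(x)|_2^2\le Ch^2u$ outside probability $CL^2e^{-u}$. Given the hidden layers, $\nabla_hf(x)$ is centred Gaussian with variance at most $2|\nabla_hH_L(x)|_2^2/N$. The Gaussian tail bound finishes the proof. ∎

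### B.3 Approximation at bounded depth

Theorem 2 charges $\log N$ per parameter. To avoid a logarithmic loss, each parameter of the approximating network must carry of order $\log n$ bits.

**Lemma 3.** *There are constants $D,C$, depending only on $d,m,s,p,K$, with the following property. For every $f_0\in\mathcal B(s,p,K)$ and every $S\ge C$, there is*
$$g\in\mathcal F\big(D,\ C\sqrt{S/\log S},\ S^C\big)\qquad\text{with}\qquad\|g-f_0\|_\infty\le CS^{-s}.$$

The proof combines known ideas: multiplication by sawtooth functions [20, 27], storage of $P$ values at width $\sqrt P$ [28], and coding of Besov coefficients [5, 24]. A logarithmic gain in the width appears in [23] for Hölder smoothness at most one.

*Proof.* Call a network *admissible* if its depth is bounded and its width and parameters are at most $S^C$, with constants independent of $S$ and $f_0$. Admissible networks can be composed a bounded number of times. They can also be run in parallel, in which case their widths add; values are carried forward by $y=y_+-(-y)_+$. On inputs of polynomial size, their outputs have polynomial size.

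Put $Q=\lceil S^{1/8}\rceil$ and $\chi(u)=(u+1)_+-u_+$. On the integers, $\chi(u)=\mathbf 1\{u\ge0\}$.

*Step 1: arithmetic at width $O(Q)$.* For an integer $k\ge1$, the function $\mathrm{saw}_k(y)=\mathrm{dist}(ky,2\mathbb Z)$ on $[0,1]$ needs one layer of $k$ neurons. Moreover $\mathrm{saw}_k\circ\mathrm{saw}_{k'}=\mathrm{saw}_{kk'}$. Hence an admissible network of width $O(Q)$ computes $\mathrm{dist}(y,\mathbb Z)$ exactly on $[0,S^C]$.

Let $\omega(y)=y(1-y)$, and let $\omega_Q$ be its linear interpolant on the grid of mesh $1/Q$. On $[0,1]$,
$$\omega=\omega_Q+Q^{-2}\,\omega\circ\mathrm{saw}_Q .$$
Iterating this identity $k$ times approximates $\omega$ within $Q^{-2k}$. By rescaling and polarisation, any fixed polynomial in variables bounded by $S^C$ can be approximated within any fixed negative power of $S$, by an admissible network of width $O(Q)$.

Finally, suppose $y$ is within $1/4$ of an integer in $[0,Q^k)$. The leading base-$Q$ digit of that integer is
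$$\sum_{i=1}^{Q-1}\chi\big(2(y-iQ^{k-1})+\tfrac12\big).$$
Subtracting its contribution and repeating rounds $y$ exactly, at width $O(Q)$ and depth $O(k)$.

*Step 2: tables.* Let $F$ be a function on $\{0,\dots,T\}$ that is constant on each of at most $P$ intervals, with $T,|F|\le S^C$. We claim that an admissible network of width $O(\sqrt P)$ agrees with $F$ on these integers.

Let $R=\lceil\sqrt P\rceil$. List the left endpoints of the intervals in increasing order as $y_{b,i}$, where $(b,i)\in\{1,\dots,R\}^2$ is ordered lexicographically. If needed, extend $F$ beyond $T$ and add dummy endpoints there. Put $c_{b,1}=F(y_{b,1})$, and $c_{b,i}=F(y_{b,i})-F(y_{b,i-1})$ for $i>1$.

Differences of the $R$ values $\chi(y-y_{b,1})$ give the indicators $\iota_b$ that $y$ lies in the $b$-th block of intervals. Then
$$F(y)=\sum_{i=1}^R\Big(\sum_b\iota_bc_{b,i}\Big)\,\chi\Big(y-\sum_b\iota_by_{b,i}\Big).$$
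The inner sums are linear in $(\iota_b)$. The product of $c\in[-M,M]$ and $e\in\{0,1\}$ equals $(c-M(1-e))_+-(-c-M(1-e))_+$. This proves the claim.

*Step 3: sets.* Let $\mathcal A\subset\{0,\dots,T-1\}$ be nonempty, with $T\le S^C$, and put $u=\log(2eT/|\mathcal A|)$. We claim that an admissible network computes $\mathbf 1_{\mathcal A}$ on $\{0,\dots,T-1\}$ at width
$$O\Big(Q+\sqrt{|\mathcal A|\,u/\log S}\Big). \tag{11}$$

Let $k=\lfloor(\log Q)/u\rfloor$. If $k=0$, apply Step 2 with $P=2|\mathcal A|+1$.

Otherwise let $\ell=\lceil kT/|\mathcal A|\rceil$. Cut $\{0,\dots,T-1\}$ at the multiples of $\ell$ and after every $k$-th point of $\mathcal A$. This produces at most
$$2|\mathcal A|/k+1=O(1+|\mathcal A|u/\log S)$$
intervals. Translated to start at zero, the trace of $\mathcal A$ on an interval is a subset of $\{0,\dots,\ell-1\}$ with at most $k$ points. There are at most $(e\ell/k)^k\le e^{ku}\le Q$ such patterns, which we number from $0$.

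Two tables from Step 2 return the left endpoint $y_0$ and the pattern number $\pi$ of the interval containing $y$. A third table maps $\ell\pi+y-y_0$ to $\mathbf 1_{\mathcal A}(y)$. It has at most $2kQ+1$ pieces, and so has width $O(Q)$. This proves (11).

*Step 4: sums of B-splines.* Let $2^{|j|}\le S^C$, let $\mathcal A$ be a set of indices at level $j$, and fix $\gamma\in(0,1)$. We claim that an admissible network approximates $\sum_{a\in\mathcal A}\psi_{j,a}$ within $S^{-s-1}$ on the cube, at width
$$O\Big(Q+\sqrt{2^{(1-\gamma)|j|}\,|\mathcal A|^\gamma/\log S}\Big). \tag{12}$$

Let $\mu=2(m+1)$. It suffices to treat each of the $\mu^d$ residue classes $a=a^0+\mu c$, with $a^0\in[-2\mu,-\mu)^d$. Let $\mathcal A'$ be the corresponding set of vectors $c$, which we may assume nonempty. Put
$$y_i=\frac{2^{j_i}x_i-a_i^0-(m+1)/2}{\mu},\qquad\varphi(u)=\psi\Big(\frac{m+1}2+\mu u\Big).$$
The function $\varphi$ is even and vanishes for $|u|\ge1/4$. The sum over the class therefore equals
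$$\mathbf 1_{\mathcal A'}(\mathrm{round}(y))\prod_{i=1}^d\varphi\big(\mathrm{dist}(y_i,\mathbb Z)\big). \tag{13}$$

Both $\mathcal A'$ and $\mathrm{round}(y)$ lie in the box $\prod_i\{0,\dots,2^{j_i}+2\}$. This box has $T\le4^d2^{|j|}$ points, which we enumerate by an integer linear form. Steps 1 and 3 compute the first factor of (13) exactly whenever all $\mathrm{dist}(y_i,\mathbb Z)\le1/4$. Elsewhere they return a value of polynomial size, and the second factor vanishes.

Now $\varphi$ is a fixed linear combination of $m$-th powers of ReLUs. So (13) is, on the whole cube, a fixed polynomial in the outputs of admissible networks, and Step 1 approximates it. Finally, $|\mathcal A'|\log(2eT/|\mathcal A'|)\le C_\gamma T^{1-\gamma}|\mathcal A'|^\gamma$, so (11) gives (12).

*Step 5: quantisation.* We may assume $p<\infty$, because $\mathcal B(s,\infty,K)\subset\mathcal B(s,p,CK)$ for every finite $p>1/s$. Let $k_0=\lfloor\log_2S\rfloor$ and
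$$\eta_k=2^{-k_0s}(1+|k-k_0|)^{-2}.$$
Round each $\alpha_{k,a}$ in (3) towards zero, to a multiple of $\eta_k$. The B-splines of one level form a partition of unity, so the uniform error is at most $\sum_k\eta_k\le CS^{-s}$.

Writing the rounded coefficients in binary, we obtain the function
$$\sum_{k,i\ge0}2^i\eta_k\Big(\sum_{a\in\mathcal A^+_{k,i}}\psi_{j(k),a}-\sum_{a\in\mathcal A^-_{k,i}}\psi_{j(k),a}\Big),\qquad\mathcal A^\pm_{k,i}\subset\{a:|\alpha_{k,a}|\ge2^i\eta_k\}.$$
A set $\mathcal A^\pm_{k,i}$ is nonempty only if $2^i\eta_k\le K2^{-k(s-1/p)}$. This forces $k,i\le Ck_0$. So there are $O(\log^2S)$ terms, with coefficients bounded by $K$. By (3) and Markov's inequality,
$$2^{(1-\gamma)k}|\mathcal A^\pm_{k,i}|^\gamma\le C\,2^{k_0}\;2^{(k-k_0)(1-\gamma sp)}\,(1+|k-k_0|)^{2\gamma p}\,2^{-i\gamma p}.$$

Since $sp>1$, we can fix one $\gamma\in(1/(sp),1)$ for the levels $k\ge k_0$, and one $\gamma\in(0,1/(sp))$ for the levels $k<k_0$. With these choices, the square roots of the right-hand side sum over $k$ and $i$ to $O(2^{k_0/2})$.

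Run the networks of Step 4 in parallel and form the above linear combination. The total width is
$$O\Big(Q\log^2S+\sqrt{S/\log S}\Big)=O\Big(\sqrt{S/\log S}\Big),$$
and the additional error is $O(S^{-s-1}\log^2S)$. ∎
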